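# How Long the Thompson Rule Takes to Find the Best Dueler

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ players have independent exponential values and that games follow the Bradley–Terry–Luce model. To find the best player with error probability at most $\delta$, Zhang and Ross proposed pairing the two players who rank highest in one draw from the posterior distribution. We determine how many games this rule takes when the draws are exact. Let $\delta=n^{-a}$, with $a>0$ fixed and $n\to\infty$. With probability tending to one, the rule needs $(n/\delta)^{1-o(1)}$ games however it is stopped, and their stopping criterion matches this bound. Replacing the second player by a random opponent half of the time lowers the count to $n^{1+o(1)}$, again with probability tending to one. For fixed $n\ge3$ and $\delta\to0$, their policy almost surely takes $\delta^{-\alpha+o(1)}$ games, where $\alpha\in(0,1)$ is an explicit function of the values.

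**Keywords:** best arm identification; dueling bandit; Thompson sampling; lower bound

**MSC:** 62L05; 62F07; 62F15

## 1. Introduction

Suppose that $n$ players have unknown values $V_1,\dots,V_n$, which are independent exponentials with mean 1. Given the values, a game between $i$ and $j$ is won by $i$ with probability $V_i/(V_i+V_j)$, independently of earlier games. The aim is to name the player of largest value after few games. Zhang and Ross [1] proposed drawing one vector from the posterior distribution and letting its two largest coordinates play. They stop when some player has posterior probability at least $1-\delta$ of being best. In simulations with five players this policy used fewer games than their knockout policy, but no bound was given. We show that its cost is polynomial in $1/\delta$, and we find the exponent.

It is known that bandit rules with small cumulative regret are slow to identify the best arm [2]. For this reason Russo [3] introduced top-two Thompson sampling, which redraws until a different leader appears. Shang et al. [4] proved fixed-confidence bounds of order $\ln(1/\delta)$ for it. Because the rule of [1] uses a single draw, it is closer to multiple-play Thompson sampling [5]. Thompson-type pairings have been studied for regret in [6,7], and other policies for identification from comparisons in [8–10]. For a fixed number of Gaussian arms drawn from a prior, Jang et al. [11] showed that the best possible mean cost is $1/\delta$ up to a logarithm, because of rare near ties. The slowness found here occurs for typical values, and it multiplies $1/\delta$ by the number of players. We know of no earlier bound on the identification time of the rule in [1].

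In Section 2, we take $\delta=n^{-a}$ with $a>0$ fixed and let $n\to\infty$. Our main result, Proposition 2, says that under these pairings every stopping rule with error probability at most $\delta$ uses at least
$$\frac n\delta\,e^{-C(\ln\ln n)^3}$$
games with probability tending to one. Proposition 1 gives an upper bound of $(n/\delta)(\ln n)^{11}$ in the same sense. We then show that a small change to the rule meets the same posterior requirement in $n^{1+o(1)}$ games with probability tending to one, and that this exponent is optimal. If only the overall error probability is constrained, there is also a separation in expectation. For $\delta=1/n$, it is $n^{2-o(1)}$ games against $n^{1+o(1)}$.

In Section 3, we fix $n\ge 3$ and find the almost sure exponent of $1/\delta$. Section 4 gives our conclusions. Throughout, draws are from the exact posterior, rather than from the Markov chain approximation implemented in [1].

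## 2. The Model with Many Players

We study the following two pairing rules. The first is that of [1].

**Thompson Rule**

- After $t$ games, draw $V^t$ from the posterior distribution of $V=(V_1,\dots,V_n)$.
- The two players with the largest coordinates in $V^t$ play game $t+1$.

**Modified Thompson Rule**

- Draw $V^t$ in the same way and flip a fair coin.
- On heads, the top two players in $V^t$ play. On tails, the top player meets a uniformly chosen opponent.

We imagine that the games continue forever. Let $\mathcal F_t$ record the first $t$ games, the draws that produced them, and any independent randomization used so far. Write $P_t$ and $E_t$ for conditioning on $\mathcal F_t$. A *stopping rule* is a stopping time $N$ together with an $\mathcal F_N$-measurable choice $J$. Its error probability is averaged over the prior. Let $N_\delta$ be the first time at which some player has posterior probability at least $1-\delta$ of being best. Choosing that player gives error probability at most $\delta$.

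Given $\mathcal F_t$, the vectors $V$ and $V^t$ are independent, each with density proportional to
$$e^{-\sum_i v_i}\prod_{i\ne j}\Big(\frac{v_i}{v_i+v_j}\Big)^{w_{i,j}},\tag{1}$$
where $w_{i,j}$ counts the wins of $i$ over $j$. Thus $(\mathcal F_t,V^t)$ and $(\mathcal F_t,V)$ have the same law. Using this identity to transfer confidence bounds, and charging games to information gained, are ideas of Russo and Van Roy [12,13].

Let $\theta_i=\ln v_i$ and $\sigma(x)=1/(1+e^{-x})$, and define the *lead* of player $r$ by
$$\Delta_r=\theta_r-\max_{i\ne r}\theta_i .$$
The posterior density of $\theta$ is positive and log-concave. Prékopa's theorem [14] states that integrating a log-concave function over some of its variables gives a log-concave function. Hence each $\theta_i-\theta_j$ has a log-concave posterior density and survival function. Because $\Delta_r$ is concave in $\theta$, its posterior survival function is also log-concave.

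In this section $a>0$ is fixed, $\delta=n^{-a}$, and $n$ is large. Set
$$\lambda=\ln n,\qquad \gamma=\lambda^{-2},\qquad \eta=\frac{3\ln\lambda}{\lambda},\qquad A=a+4,\qquad T_0=\lceil n^{a+2}\rceil .$$
The letters $c$ and $C$ denote positive constants that depend only on $a$ and may change from line to line. We write *whp* for "with probability tending to 1 as $n\to\infty$."

Let $V_{(1)}>V_{(2)}>\cdots$ be the ordered values, and let $\ell$ be the best player. Call $V$ *typical* if
$$\lambda-\ln\lambda\le V_{(2)}<V_{(1)}\le\lambda+\ln\lambda,\qquad V_{(1)}-V_{(2)}\ge\lambda^{-1/2}.$$
This holds whp, because the number of values above $y$ is $\mathrm{Bin}(n,e^{-y})$ and $V_{(1)}-V_{(2)}$ is exponential with mean 1. For typical $V$ we have $2\gamma\le\Delta_\ell(V)<\eta$.

### 2.1. An Upper Bound

We begin with two consequences of log-concavity.

**Lemma 1.** *Let $h,D>0$ and $u\ge0$.*

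*(a) If $G(x)=P(Y\ge x)$ is positive and log-concave, then*
$$P(u\le Y<u+h)\ge\frac{h}{u+D}\,P(Y\ge u+h)\,P(-D\le Y<u).$$

*(b) If $X$ has a log-concave density $f$, and both $P(X\le y)$ and $P(X\ge y+h)$ are at least $\tau>0$, then $\sup f\le(2e/h)\ln(e^2/\tau)$.*

**Proof.** For (a), concavity of $\ln G$ gives
$$\frac{G(u)-G(u+h)}{G(u+h)}\ge\ln\frac{G(u)}{G(u+h)}\ge\frac h{u+D}\ln\frac{G(-D)}{G(u)}\ge\frac h{u+D}\big(G(-D)-G(u)\big).$$

For (b), let $f_0=f(x_0)$ be the maximum of $f$. Because $f$ is unimodal and integrates to 1, we have $f(x_0\pm e/f_0)\le f_0/e$. Log-concavity then gives $f(x)\le f_0\exp(1-f_0|x-x_0|/e)$ for all $x$. One of the two tails is at distance at least $h/2$ from $x_0$, so $\tau\le e^2\exp(-f_0h/(2e))$. □

The next lemma shows that a draw seldom disagrees with the truth about a lead.

**Lemma 2.** *Under either rule, for $0\le u\le1/4$,*
$$\sum_{t<T_0}P\big(\Delta_r(V)\ge u+2\gamma\text{ and }\Delta_r(V^t)<u\text{ for some }r\big)\le Cn\lambda^{10}.$$
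*The same bound holds with $V$ and $V^t$ interchanged.*

**Proof.** The second statement follows from the first, because $V$ and $V^t$ are exchangeable.

Let $D=(A+2)\lambda$ and $\tau=n^{-A-2}$. Call $r$ a *contender* at time $t$ if $P_t(\Delta_r\ge u+2\gamma)\ge\tau$. Call game $t+1$ a *test* if $u\le\Delta_r(V^t)<u+\gamma$ for some contender $r$ and, under the modified rule, the coin shows heads.

Term $t$ of the sum equals $E\sum_rP_t(\Delta_r\ge u+2\gamma)P_t(\Delta_r<u)$. Players who are not contenders contribute at most $n\tau$. The part with $\Delta_r(V^t)<-D$ contributes at most $n^2e^{-D}=n^{-A}$, since $P(\theta_i-\theta_j>D)\le e^{-D}$ under the prior. Only one player can have a positive lead, so Lemma 1(a) bounds the rest by
$$\frac{2(D+1)}\gamma\,P(\text{game }t+1\text{ is a test}).$$
It therefore suffices to show that the expected number of tests is at most $Cn\lambda^7$.

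In a test, the contender $r$ meets a player $i$ for whom $X=\theta_r-\theta_i$ is below $u+\gamma$ in the draw. Pairs with $P_t(X<u+\gamma)<\tau$ account for at most $T_0n^2\tau\le1$ tests in expectation, and we discard them. In every other test, $P_t(X\ge u+2\gamma)\ge\tau$ as well, because $X\ge\Delta_r$. By Lemma 1(b), the posterior density of $X$ is then at most $C\lambda^3$. Let $\bar p=E_t\sigma(X)$ be the predicted probability that $r$ wins. There are two cases.

*Tests with $1/8\le\bar p\le7/8$.* For $x\le1/16$, the set of $X$ with $|\sigma(X)-\bar p|\le x$ has length at most $36x$. The density bound therefore gives
$$E_t(\sigma(X)-\bar p)^2\ge c\lambda^{-6}.\tag{2}$$
Let $L(v)$ be the likelihood of the first $T_0$ results, and let $\bar L$ be its integral against the prior. Write $X_t$ and $\bar p_t$ for the true log ratio and the prediction in game $t+1$. The chain rule and Pinsker's inequality give
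$$2\sum_{t<T_0}E(\sigma(X_t)-\bar p_t)^2\le E\ln\frac{L(V)}{\bar L}.$$
On the box $V_i\le v_i\le(1+1/T_0)V_i$, $i\le n$, we have $L(v)\ge L(V)/e$. This box has prior probability at least $\prod_i(V_i/T_0)e^{-2V_i}$. Hence the right side is at most $1+n(\ln T_0+3)\le Cn\lambda$. The pair is independent of $V$ given $\mathcal F_t$, so (2) bounds the expected number of these tests by $Cn\lambda^7$.

*The remaining tests.* Call a player the *underdog* in a game if her predicted probability of winning is below $1/8$. Let $m=\lceil32(A+1)\lambda\rceil$, and let $U_i(t)$ be the event that $i$ has been the underdog at least $m$ times by time $t$.

By Azuma's inequality, the probability that $U_i(t)$ occurs and $i$ wins at least $m/4$ of her first $m$ such games is at most $e^{-m/32}$. Given any $V$ with $\Delta_i(V)\ge-1/2$, she wins each game with probability above $3/8$. For such $V$, the probability that $U_i(t)$ occurs with fewer than $m/4$ wins is also at most $e^{-m/32}$. Consequently,
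$$P\big(U_i(t),\ \Delta_i(V^t)\ge-\tfrac12\big)=P\big(U_i(t),\ \Delta_i(V)\ge-\tfrac12\big)\le2n^{-A-1}.$$
Both participants in a test have lead at least $-1/2$ in the draw. Thus, apart from $o(1)$ tests in expectation, each remaining test is among the first $m$ underdog games of some player. There are at most $nm$ of these. □

Call the draw $V^t$ *faithful* if $0\le\Delta_\ell(V^t)<2\eta$, and let
$$b_t=P(V^t\text{ is not faithful}\mid\mathcal F_t,V).$$

**Corollary 1.** *Under either rule, $\sum_{t<T_0}b_t\le n\lambda^{11}$ whp.*

**Proof.** Apply Lemma 2 with $u=0$, and its interchanged form with $u=\eta$. Together they give $E[1_{\{V\text{ typical}\}}\sum_{t<T_0}b_t]\le Cn\lambda^{10}$. Now use Markov's inequality. □

**Proposition 1.** *Let $\delta=n^{-a}$ with $a>0$ fixed. Under the Thompson rule, $N_\delta\le(n/\delta)(\ln n)^{11}$ whp.*

**Proof.** For $t<N_\delta$, every player has posterior probability below $1-\delta$ of being best, so $b_t>\delta$. Corollary 1 gives $\min(N_\delta,T_0)\le n\lambda^{11}/\delta<T_0$ whp. □

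### 2.2. The Lower Bound

The idea is that a weak player, when selected, nearly always meets the best player and loses. Each such loss roughly halves both her chance of being selected and her chance of being best. After $T$ games both chances are near $1/T$, so the weak players together retain probability near $n/T$.

The difficulty is that losses to other weak players can lower this probability much faster. We handle it by finding $n^{1-o(1)}$ players who, after a few early games, meet nobody but the best player.

**Lemma 3.** *Suppose that by time $t$ player $j$ has played $k$ games, against $o_1,\dots,o_k$, and has lost them all. Let $M_1\ge M_2$ be the two largest coordinates of $V_{-j}=(V_i)_{i\ne j}$, and suppose $M_2\ge1$. Then*
$$P_t(V_j>M_2\mid V_{-j})\le2e^{-M_2}\Big(\frac{M_1+1}{M_1+M_2}\Big)^k,\tag{3}$$
$$P_t(V_j>M_1\mid V_{-j})\ge e^{-M_1-1}\prod_{s=1}^k\frac{V_{o_s}}{V_{o_s}+M_1+1}.\tag{4}$$
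*The same bounds hold for the draw $V^t$.*

**Proof.** The conditional density of $V_j$ is proportional to $e^{-v}\phi(v)$, where $\phi(v)=\prod_sV_{o_s}/(V_{o_s}+v)$ is nonincreasing. The normalizing integral lies between $\phi(1)/2$ and 1. The left side of (3) is therefore at most $2e^{-M_2}\phi(M_2)/\phi(1)$. This gives (3), because $(x+1)/(x+M_2)$ is nondecreasing in $x$. For (4), integrate over $(M_1,M_1+1)$. □

Call a vector of values *regular* if its largest coordinate is at most $(A+1)\lambda$ and its third largest is at least $\lambda-2\ln\lambda$. The prior probability of being irregular is $O(n^{-A})$. Hence, whp, all draws before time $T_0$ are regular. Let
$$\beta=1-\frac1{4(A+1)},$$
and let $g$ be the least integer with $\beta^g\le\lambda^{-14}$. Note that $g=O(\ln\lambda)$.

A *$k$-star* consists of a center and $k$ leaves, where the center has lost once to each leaf and none of these players has played any other game. In particular, a 0-star is a player who has not played. Let $h=\lfloor n/\lambda^6\rfloor$ and $t_0=gh$.

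**Lemma 4.** *Under the Thompson rule, let $\mathcal J$ be the set of centers of those $g$-stars at time $t_0$ whose center has value at most $1/\lambda$ and whose leaves have values at least 1. Then $|\mathcal J|\ge ne^{-C(\ln\lambda)^3}$ whp.*

**Proof.** Let $z=\lambda+\ln\lambda$. By Doob's maximal inequality, whp we have, for all $t$,
$$P_t(V_{(1)}\le z)\ge\tfrac12,\qquad P_t(V\text{ is irregular})\le\tfrac1n.\tag{5}$$
The estimates below are applied up to the first time at which (5) fails. By (1), the values in a star are posterior independent of all other values. Fix a $k$-star with $k\le g$ at a time $t\le t_0$.

*The star is rarely touched.* Given the leaves, the density of the center is $e^{-v}$ times a nonincreasing function. Given the center, the density of a leaf is $ve^{-v}$ times a nonincreasing function. So each member exceeds $y=\lambda-2\ln\lambda$ with posterior probability at most $(1+y)e^{-y}\le2\lambda^3/n$. By (5), the next game involves a member of the star with probability at most $\lambda^4/n$.

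*The star sometimes grows.* Suppose $k<g$. At least $n/2$ players outside the star have not played. For each such player $f$, consider the event that, in the draw:

- the center lies in $(z,z+1)$ and every leaf lies in $(1,2)$;
- player $f$ exceeds $z$;
- all other players are at most $z$.

These three conditions are independent. The normalizing constant of the star's posterior is at most 1, so their probabilities are at least $e^{-z}\lambda^{-2k}/2$, $e^{-z}$ and $1/2$, respectively. On this event the center meets $f$. She then loses with probability at least $1/2$, because her value is stochastically no larger than that of $f$ and is independent of it. Summing over $f$, the star becomes a $(k+1)$-star with the same center with probability at least $\rho/n$, where $\rho=\lambda^{-2g-1}$.

*Counting stars.* Let $B_k=\lceil n\lambda^{-k(2g+8)}\rceil$. Suppose that at time $kh$, where $k<g$, we have a list of $B_k$ different $k$-stars. This is true for $k=0$.

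In the next $h$ games, each listed star is touched with probability at most $\lambda^{-2}$. By Markov's inequality, at least half stay untouched, except with probability $O(\lambda^{-2})$. As long as half remain, each game creates a $(k+1)$-star with conditional probability at least $\pi_k=B_k\rho/(2n)$. Since $h\pi_k\ge\sqrt n$, comparison with a binomial shows that at least $h\pi_k/2$ are created, except with probability $O(\lambda^{-2})$.

Apply Markov's inequality once more to the first $\lceil h\pi_k/2\rceil$ stars created. At least half of them are intact at time $(k+1)h$, except with probability $O(\lambda^{-2})$. As $h\pi_k/4\ge B_k\lambda^{-2g-8}$, this leaves at least $B_{k+1}$ stars. The total failure probability over the $g$ stages is $O(g/\lambda^2)$, so whp there are at least $B_g$ different $g$-stars at time $t_0$.

Given $\mathcal F_{t_0}$, the values in different stars are independent. Each star satisfies the conditions on its values with probability at least $(2\lambda)^{-1}(2e)^{-g}\ge\lambda^{-C}$. Chebyshev's inequality completes the proof. □

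Now let
$$Q_j(t)=P_t(j\text{ is best}\mid V_{-j}).$$

**Lemma 5.** *Let $n\le T\le T_0$. Under the Thompson rule, whp there are at least $ne^{-C(\ln\lambda)^3}$ players $j$ such that*
$$Q_j(t)\ge e^{-C(\ln\lambda)^2}/T\qquad\text{for all }t\le T.$$

**Proof.** Condition on $\mathcal F_{t_0}$ and on a typical $V$. This determines $\mathcal J$, and $\ell\notin\mathcal J$. Fix $j\in\mathcal J$. For a draw $V^t$, let $M_1\ge M_2$ be the two largest coordinates of $V^t_{-j}$. Define two events, both depending on the draw only through $V^t_{-j}$:
$$R=\{M_1\le(A+1)\lambda,\ M_2\ge\lambda-2\ln\lambda\},\qquad \Phi=\{V^t_\ell=M_1<e^{2\eta}M_2\}.$$
A regular draw satisfies $R$. If $j$ is selected and $\Phi$ holds, then her opponent is $\ell$.

Suppose that at time $t$ she has no wins and $k\ge g$ losses. On $R$, inequality (3) bounds her probability of selection, given $V_{-j}^t$, by $H=2\lambda^2\beta^g/n\le1/2$. If she is not selected and $\Phi$ fails, then the draw is not faithful. Therefore
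$$P(j\text{ selected},R,\Phi^c\mid\mathcal F_t,V)\le\frac H{1-H}\,b_t\le\frac{4b_t}{n\lambda^{12}}.\tag{6}$$
On $R\cap\Phi$ we have $(M_1+1)/(M_1+M_2)\le(1+1/M_1)\sigma(2\eta)\le e^{2\eta}/2$. Hence (3) also gives
$$P(j\text{ selected},R,\Phi\mid\mathcal F_t,V)\le\frac{2\lambda^2}n\Big(\frac{e^{2\eta}}2\Big)^k.\tag{7}$$

Let $K$ be the least integer $K\ge g$ with $(e^{2\eta}/2)^K\le n/(T\lambda^3)$. Then $K=O(\lambda)$, so $e^{2\eta K}\le\lambda^C$, and minimality gives
$$2^{-K}\ge\lambda^{-C}n/T.\tag{8}$$
Let $S$ be the smaller of $T$ and the first $t$ with $\sum_{s\le t}b_s>n\lambda^{11}$. Say that $j$ *fails* if, at some time $t\in[t_0,S)$ when she has no wins, one of the following occurs:

1. She is selected, $R$ holds, and $\Phi$ fails.
2. She has exactly $K$ losses, she is selected, and $R\cap\Phi$ holds.
3. She has fewer than $K$ losses, meets $\ell$, and wins.

By (6), the first has total probability at most $4/\lambda$. By (7), the second has total probability at most $2/\lambda$. The third has probability at most $KV_j/V_\ell=O(1/\lambda)$. Markov's inequality shows that whp at most half of $\mathcal J$ fails. Also, whp, $S=T$ by Corollary 1, and all the draws are regular.

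On these events, a player $j\in\mathcal J$ who does not fail has no wins and at most $K$ losses at time $T$. Her first $g$ opponents have values at least 1, and every later opponent is $\ell$. Applying (4) to the true values gives, for all $t\le T$,
$$Q_j(t)\ge e^{-V_\ell-1}(V_\ell+2)^{-g}\Big(\frac{V_\ell}{2V_\ell+1}\Big)^K.$$
Here $e^{-V_\ell}\ge1/(n\lambda)$, and the last factor is at least $c\,2^{-K}$. The result follows from (8) and Lemma 4. □

We can now prove our main result.

**Proposition 2.** *Let $\delta=n^{-a}$ with $a>0$ fixed, and let pairs be chosen by the Thompson rule. There is a constant $C$, depending only on $a$, such that every stopping rule with error probability at most $\delta$ satisfies*
$$N\ge\frac n\delta\,e^{-C(\ln\ln n)^3}\quad\text{whp}.$$
*In particular, $E[N]\ge n^{1+a-o(1)}$, and $\ln N_\delta/\ln n\to1+a$ in probability.*

**Proof.** Because $\{N=t,J\ne j\}\in\mathcal F_t$, for any $T$ we have
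$$\delta\ge\sum_{t\le T}\sum_jP(N=t,\ J\ne j,\ j\text{ is best})=E\Big[1_{\{N\le T\}}\sum_{j\ne J}Q_j(N)\Big].\tag{9}$$
At most one of the players in Lemma 5 is $J$. Hence, for some constant $C_1$ and $n\le T\le T_0$,
$$\delta\ge\big(P(N\le T)-o(1)\big)\,\frac nT\,e^{-C_1(\ln\lambda)^3}.$$
Taking $T=\lfloor(n/\delta)e^{-(C_1+1)(\ln\lambda)^3}\rfloor$ gives $P(N\le T)\to0$. The statement about $N_\delta$ also uses Proposition 1. □

### 2.3. Two Faster Rules

We first show that the modified rule removes the factor $1/\delta$ while keeping the stopping criterion of [1].

**Proposition 3.** *Let $\delta=n^{-a}$ with $a>0$ fixed. Under the modified Thompson rule, $N_\delta\le\lceil n(\ln n)^{12}\rceil$ whp. Every policy with error probability at most $\delta$ uses more than $n/4$ games whp.*

**Proof.** Let $t_1=\lceil n\lambda^{12}\rceil$ and $m_1=\lceil\lambda^6\rceil$. Given $\mathcal F_t$ and $V$, a player $j\ne\ell$ meets $\ell$ in the next game with a probability $q_t\ge(1-b_t)/(2n)$. By Corollary 1, whp $\sum_{t<t_1}q_t\ge\lambda^{12}/4$ for all $j$ at once. If $Z$ counts these meetings, the usual exponential supermartingale gives $E\exp(\frac12\sum_{t<t_1}q_t-Z)\le1$. A union bound shows that whp every other player meets $\ell$ at least $m_1$ times by time $t_1$.

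Let $\mathcal C$ be the event that, for each pair that has met $m_1$ times, the win fraction in its first $m_1$ meetings is within $\gamma/8$ of the true win probability. Hoeffding's inequality gives $P(\mathcal C^c)\le2n^2e^{-\lambda^2/32}=o(\delta)$.

Let $\mathcal E\in\mathcal F_{t_1}$ be the event that some player $r$ has met every other player $m_1$ times and has won more than a fraction $1/2+\gamma/8$ of the first $m_1$ meetings with each. For typical $V$, the best player wins each game with probability at least $\sigma(2\gamma)\ge1/2+\gamma/3$. So $\mathcal E$ holds whp. On $\mathcal E\cap\mathcal C$, player $r$ is best. Therefore
$$P(\mathcal E,\ N_\delta>t_1)\le P\big(P_{t_1}(\mathcal C^c)>\delta\big)\le P(\mathcal C^c)/\delta\to0.$$

For the lower bound, note that (9) holds under any pairing rule. At times $t\le n/4$, at least $n/2$ players have not played. For typical $V$, each of them has $Q_j(t)\ge1/(n\lambda)$. Thus $P(N\le n/4)\le3\lambda\delta+o(1)\to0$. □

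Proposition 3 does not bound the mean, which is affected by rare near ties. To compare means, we combine the knockout method of [8] with the early stopping idea of [11].

**Elimination Rule**

- In phase $k=0,1,\dots$, let $\epsilon_k=2^{-k}\lambda^{-2}$. The number of games in a match is the least odd integer exceeding $\lambda^4/\epsilon_k^2$.
- The surviving players play a knockout tournament, with matches decided by majority. Its only purpose is to select an *anchor*, namely its winner.
- Every other survivor plays one match against the anchor and is eliminated if her win fraction is below $1/2-\epsilon_k$.
- Stop when one player is left, or after the first phase with $\epsilon_k\le\delta/\lambda^2$, and choose any survivor.

**Proposition 4.** *Let $\delta=n^{-a}$ with $a>0$ fixed. For large $n$, the elimination rule has error probability at most $\delta$, averaged over the prior, and $E[N]\le C(n+1/\delta)(\ln n)^8$.*

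**Proof.** There are $O(n\lambda)$ matches, and $N$ is bounded by a polynomial in $n$. By Hoeffding's inequality, except with probability $O(n\lambda e^{-2\lambda^2})$, every win fraction in each phase $k$ is within $\epsilon_k/\lambda$ of its mean. The exceptional event contributes $o(\delta)$ to the error and $o(1)$ to $E[N]$.

Outside that event, $\ell$ is never eliminated. Each of the at most $2\lambda$ knockout rounds lowers the largest remaining $\theta_i$ by at most $5\epsilon_k/\lambda$. So the anchor has $\theta_i\ge\theta_\ell-10\epsilon_k$, and every survivor of phase $k$ has $\theta_i\ge\theta_\ell-20\epsilon_k$.

Let $Y(x)$ count the players $i\ne\ell$ with $\theta_i\ge\theta_\ell-x$. The maximum of $n-1$ values is distributed as a sum of independent exponentials with rates $1,\dots,n-1$. Hence, for $\lambda x\le1/2$,
$$E[Y(x)]=n\prod_{i=1}^{n-1}\frac i{i+e^{-x}}-1\le e^{2\lambda x}-1\le4\lambda x.$$
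Phase 0 uses at most $Cn\lambda^8$ games. Phase $k+1$ uses at most $2Y(20\epsilon_k)$ matches, and so at most $C\lambda^5/\epsilon_k$ games in expectation. These terms sum to at most $C\lambda^7/\delta$. Finally, the error probability is at most $E[Y(20\delta/\lambda^2)]+o(\delta)=o(\delta)$. □

## 3. The Model with a Fixed Number of Players

Suppose now that $n\ge3$ is fixed, and use the same infinite sequence of games for every $\delta$. By symmetry, we may work on the event $V_1>\cdots>V_n$. Let
$$p_j=\frac{V_j}{V_1+V_j},\qquad d(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$
For $j\ge2$, write $x_j=\theta_j-\theta_1$ for a coordinate under the posterior, and $\xi_j$ for its true value. Let $n_j(t)$ count the games between 1 and $j$ by time $t$, and let $q_j(t)$ be the probability, given $\mathcal F_t$, that they play next. Let $z(t)=P_t(\Delta_1<0)$. Constants in this section may depend on the sample path.

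**Lemma 6.** *Under the Thompson rule, almost surely $\sum_tz(t)<\infty$. Consequently, player 1 takes part in all but finitely many games.*

**Proof.** Choose rationals $h>0$ and $q$ with $p_2<q<\sigma(-h)$. There are only countably many choices, so we may treat them as fixed in almost sure statements. Let $F_j(t)=P_t(x_j>-h)$ and $c=(\sigma(-h)-q)^2$.

Let $\mathcal E_r$ be the event that 1 and $j$ meet at least $r$ times and $j$ wins at most $qr$ of the first $r$ meetings. Hoeffding's inequality gives $P(\mathcal E_r,\ x_j>-h)\le e^{-2cr}$. By Doob's inequality and the Borel–Cantelli lemma, $\sup_tP_t(\mathcal E_r,\ x_j>-h)\le e^{-cr}$ for all large $r$. By the strong law, $\mathcal E_r$ occurs for all large $r$ reached by $n_j$. Hence
$$F_j(t)\le Ce^{-cn_j(t)}\qquad\text{for all }t.$$

Let $y(t)=P_t(0\le\Delta_1<h)$, so that $y(t)\le\sum_j\min(q_j(t),F_j(t))$. For each $c'>0$,
$$E\sum_tq_j(t)e^{-c'n_j(t)}\le\sum_{r\ge0}e^{-c'r}<\infty.$$
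It follows that, almost surely,
$$\sum_ty(t)^{1+\kappa}<\infty\qquad\text{for every }\kappa>0.\tag{10}$$

Because the true lead exceeds $h$, the martingale $P_t(\Delta_1\ge h)$ almost surely has a positive limit. Doob's inequality also gives $\sup_tP_t(\max_j|x_j|>D)\to0$ almost surely as $D\to\infty$. Since $y(t)\to0$, Lemma 1(a) with $u=0$ now shows that $z(t)\to0$. Thus $F(t)=\max_jF_j(t)\le y(t)+z(t)$ also tends to 0.

Choose $D>h$ with $P_t(x_j>-D)\ge1/2$ for all $j$ and $t$, and let $\kappa=h/(D-h)$. Log-concavity of the survival function gives $P_t(x_j>0)\le F_j(t)(2F_j(t))^\kappa$. Hence $z(t)\le CF(t)^{1+\kappa}$. For large $t$ this implies $F(t)\le2y(t)$, and so $z(t)\le Cy(t)^{1+\kappa}$. This is summable by (10). The conditional Borel–Cantelli lemma gives the last statement. □

**Proposition 5.** *Fix $n\ge3$ and draw the values from the prior. Under the Thompson rule, almost surely,*
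$$\lim_{\delta\to0}\frac{\ln N_\delta}{\ln(1/\delta)}=\alpha,\qquad\text{where}\quad\alpha=\max_{j\ge3}\frac{d(p_j,p_2)}{d(p_j,1/2)}\in(0,1).$$

**Proof.** Let $\hat p_j$ be the fraction of her games against player 1 that $j$ has won. By Lemma 6, for large $t$ the posterior density of $x$ is proportional to
$$\psi(x)\prod_{j\ge2}\exp\{-n_j(t)\,d(\hat p_j,\sigma(x_j))\}.$$
Here $\psi$ does not depend on $t$. It is $e^{\sum_jx_j}(1+\sum_je^{x_j})^{-n}$ times the likelihood of finitely many games, so $\ln\psi$ has bounded partial derivatives.

If $n_j(t)$ stayed bounded, the logarithm of the marginal density of $x_j$ would have a fixed Lipschitz constant. With $D$ as in Lemma 6, we would get $P_t(x_j>0)\ge e^{-CD}/2$, contradicting $z(t)\to0$. So $n_j(t)\to\infty$ and $\hat p_j\to p_j$ for every $j$.

The function $d(p_j,\sigma(x))$ is convex, vanishes only at $\xi_j$, and grows linearly at both ends. For each fixed nonempty open interval $I$, Laplace's method therefore gives
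$$P_t(x_j\in I\mid x_i,\ i\ne j)=\exp\Big\{-n_j(t)\Big[\inf_{x\in I}d(p_j,\sigma(x))+o(1)\Big]\Big\}.\tag{11}$$
The Lipschitz bound on $\ln\psi$ makes this uniform in the other coordinates. In particular, the posterior concentrates at $\xi$. Thus $q_2(t)\to1$, $n_2(t)/t\to1$, and $n_j(t)=o(t)$ for $j\ge3$.

Fix $j\ge3$ and a small $\epsilon>0$. If $\{1,j\}$ is selected, then the draw has $x_j>\xi_2-\epsilon$ or $x_2<\xi_2-\epsilon$. The latter has probability exponentially small in $t$. Conversely, $\{1,j\}$ is selected if $x_j\in(\xi_2+\epsilon,\xi_2+2\epsilon)$ and every other $x_i$ is below $\xi_2+\epsilon$. Given $x_j$, this last condition has probability tending to 1, by (11). Letting $\epsilon\to0$, we obtain
$$q_j(t)=\exp\{-n_j(t)[d(p_j,p_2)+o(1)]\}.\tag{12}$$

Let $Z_r$ be the sum of $q_j(t)$ over the times with $n_j(t)=r$. Because $q_j(t)$ is the conditional probability that $n_j$ increases, we have $E[Z_r]\le1$. For the same reason, the probability that meeting $r+1$ occurs with $Z_r\le s$ is at most $s$. By Borel–Cantelli, $r^{-2}\le Z_r\le r^2$ for all large $r$. By (12), the count $n_j$ thus stays at $r$ for $\exp\{r[d(p_j,p_2)+o(1)]\}$ games. Hence
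$$n_j(t)\sim\frac{\ln t}{d(p_j,p_2)}.\tag{13}$$

Now (11) gives $P_t(x_j>0)=t^{-d(p_j,1/2)/d(p_j,p_2)+o(1)}$ for $j\ge3$, while $P_t(x_2>0)$ is exponentially small. Therefore $z(t)=t^{-1/\alpha+o(1)}$. No player has posterior probability 1 of being best at a finite time. So, for small $\delta$, $N_\delta$ is the first time with $z(t)\le\delta$, and the limit follows. Finally, $0<\alpha<1$ because $p_j<p_2<1/2$. □

**Remark 1.**

- *Equation (13) is the dueling counterpart of the exploration rate of multiple-play Thompson sampling [5]. Each weak player is tested only often enough to be ruled out of second place.*
- *At the values $(0.3,0.5,0.7,0.9,1.5)$ used in [1], the formula gives $\alpha=d(1/6,3/8)/d(1/6,1/2)\approx0.43$. Our results are asymptotic and do not conflict with the simulations reported there for $\delta=0.05$.*

## 4. Conclusions

We have found the cost of identifying the best player when each game is played by the top two players in one exact posterior draw. With many players and $\delta=n^{-a}$, the rule takes $n^{1+a+o(1)}$ games with probability tending to one, and no change to the stopping criterion can lower the exponent. With a fixed number $n\ge3$ of players, it almost surely takes $\delta^{-\alpha+o(1)}$ games.

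In the first setting the loss can be avoided. Giving the sampled leader a random opponent half of the time attains the optimal exponent, $n^{1+o(1)}$ games in probability, under the same posterior requirement. When only the overall error probability is constrained, an elimination rule has mean $(n+1/\delta)^{1+o(1)}$. We have not determined the factors of order $n^{o(1)}$ in these bounds.
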